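# Gaussian Process Priors Dominate Conditional Autoregressive Priors in Spatial Item Response Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial item response models pool information about item difficulty through a conditional autoregressive (CAR) prior on a neighbor graph or a Gaussian process (GP) prior on the item coordinates. The GP is expected to be better for smooth surfaces, and the CAR prior for discontinuous or graph-aligned ones. We show that the second expectation fails, at the level of rates, when the graph reflects distance in the plane. With $I$ respondents, $J$ items, and random abilities and discriminations, we compare the two hierarchical posteriors at every bounded difficulty vector. Apart from a nearly parametric additive term, the GP error is at most a constant multiple of the CAR error whenever the CAR posterior improves polynomially on separate calibration. It never exceeds the CAR error by more than a factor of order $\sqrt{\log J}$. The reverse comparison fails by a power of the sample size. At every nonconstant continuous surface, however smooth, the CAR error is at least of order $\min\{I^{-1/2},(IJ)^{-1/4}\}$.

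**Keywords:** Item response theory · conditional autoregressive prior · Gaussian processes · posterior contraction · Bayesian nonparametrics

## 1 Introduction

When test items have locations, their difficulties can be estimated together. Spatial Item Response Theory (IRT) has done this with the intrinsic CAR prior (Besag et al., 1991; Cançado et al., 2016; Santos-Fernández & Mengersen, 2021). Huang and Ghosh (2025) proposed a squared-exponential GP instead, in a model called SGP-IRT. They regard the two priors as complementary, and suggest that discontinuous and graph-aligned structure may favor the CAR prior. We ask whether there is any difficulty vector at which the CAR posterior has a substantially better rate.

### 1.1 Motivating Examples: Discontinuous & Graph-Generated Surfaces

Two simulations of Huang and Ghosh (2025) were designed to be unfavorable to the GP. In one, difficulty jumps across a line. In the other, it is generated by a CAR process on the Delaunay graph of the items. SGP-IRT had the smaller difficulty error in both, with root mean squared errors of 0.153 against 0.190 and 0.130 against 0.140.

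These comparisons do not isolate the prior, because the fitted models also differ in parameterization and in the presence of a nugget. They do raise the possibility that the examples favoring the CAR prior do not exist.

### 1.2 Current Challenges

One group of results gives upper bounds over smoothness classes, for the rescaled squared-exponential prior (van der Vaart & van Zanten, 2009) and for graph Laplacian priors (Kirichenko & van Zanten, 2017). Such bounds cannot rank two priors at a given truth. The theorem of Huang and Ghosh (2025) is of this type, and its rate is never faster than $I^{-1/2}$, the order of calibrating each item separately.

A second group studies one family of priors in detail. Castillo (2008) derived lower bounds on contraction from prior mass. Rousseau and Szabó (2017) described the rates obtained when hyperparameters are learned. Szabó et al. (2013) showed in the white noise model that learning only the scale of a Gaussian prior gives adaptation over a limited range of smoothness. Our lower bound uses Castillo's idea, and its consequence for smooth surfaces is a counterpart of that limitation.

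The closest comparison that holds at every signal is that of Dhillon et al. (2013). They showed that principal component regression has risk within a factor of four of ridge regression. Their estimators share an eigenbasis and have matched tuning parameters. Bhadra and Polson (2026) compare Laplacian smoothers with horseshoe priors and find separate regimes for the two.

Three obstacles remain in our setting. The graph and the kernel have different eigenvectors, each posterior learns its own hyperparameters, and the likelihood contains a growing number of nuisance parameters.

### 1.3 Our Contributions

First, we prove that the GP posterior dominates the CAR posterior at every bounded difficulty vector, in the sense of Theorem 4.1. No smoothness is assumed, so jumps, Laplacian eigenvectors, and bounded CAR draws are all covered. We know of no earlier comparison of these two posteriors that holds at every truth.

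Second, we bound both posteriors through one functional of the truth. Theorem 4.2 bounds the CAR error from below. Theorem 4.3 bounds the GP error from above by the same expression with one logarithm changed, although the GP never uses the graph.

Third, we show that the dominance is strict. Corollary 4.4 gives a polynomial gap at smooth surfaces. It also shows that CAR pooling brings no improvement in rate at any nonconstant continuous surface once $I\ge J$.

Section 2 reviews the model and the priors, Section 3 sets up the comparison, and Section 4 states the results. Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Background

### 2.1 The Two-Parameter Model

Given abilities $\theta_i$, discriminations $\alpha_j$, and intercept-scale difficulties $\beta_j$, the binary responses are independent with

$$
\operatorname{logit}\mathbb P(Y_{ij}=1)=\eta_{ij}=\alpha_j\theta_i-\beta_j,\qquad i\le I,\quad j\le J .
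$$

Item $j$ has a known location $s_j\in[0,1]^2$. We write $n=IJ$, $|h|$ for the Euclidean norm, and $\|h\|_J=|h|/\sqrt J$. The norm $\|\cdot\|_I$ is defined likewise.

### 2.2 Two Spatial Priors

Let $L$ be the Laplacian of a connected graph on the items, and let

$$
\mathcal E(h)=h^\top Lh=\sum_{j\sim j'}(h_j-h_{j'})^2 .
$$

Given a precision $\tau$, the intrinsic CAR prior gives the centered difficulties a density proportional to $\exp\{-\tau\mathcal E(\beta)/2\}$.

Given an amplitude $\sigma_f$ and inverse length scales $A=(A_1,A_2)$, the GP prior is $\beta\sim N(0,\sigma_f^2K_A)$, where

$$
(K_A)_{jj'}=\exp\Big\{-\tfrac12\sum_{d=1}^2A_d^2(s_{jd}-s_{j'd})^2\Big\}.
$$

## 3 The Two Posteriors

**Identification.** We use the nuisance space

$$
\Xi=\Big\{\xi=(\theta,\alpha):\ \sum_i\theta_i=0,\ \ |\theta_i|\le B,\ \ \sum_j\alpha_j=J,\ \ B^{-1}\le\alpha_j\le B\Big\},
$$

where $B\ge2$ is fixed. Huang and Ghosh (2025) fix the scale through the ability variance instead. Rescaling $(\theta,\alpha)$ to $(c\theta,\alpha/c)$ changes neither the likelihood nor $\beta$, and our convention makes $\Xi$ convex.

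**Sampling model.** Both analyses use the same prior $\Pi_\xi$ on $\Xi$, independent of $\beta$. The true nuisance vector $\xi^0$ is drawn from $\Pi_\xi$, as in a correctly specified random-effects model. The true difficulty vector $\beta^0$ is fixed. We write $P_0$ for the resulting law.

**Priors on difficulty.** Under $\Pi_{\rm CAR}$, the mean difficulty is standard normal and independent of the centered difficulties, and $\tau$ has a hyperprior.

Under $\Pi_{\rm GP}$, the variables $A_1^2,A_2^2$ have a fixed Gamma distribution and $\sigma_f$ is standard half-normal, independently. The joint law is conditioned on $\max_j|\beta_j|\le B_f$. As in the theory of Huang and Ghosh (2025), there is no nugget.

**Loss.** Let $r_{\rm GP}$ and $r_{\rm CAR}$ be the values of $\|\beta-\beta^0\|_J$ at a draw from each posterior. Probability statements about them refer jointly to the data and the draws.

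## 4 Theoretical Guarantees

### Assumptions

**(B1)** *Quasi-uniform locations.* Every point of $[0,1]^2$ is within $BJ^{-1/2}$ of a site. Distinct sites are at least $J^{-1/2}/B$ apart.

**(B2)** *A graph that reflects distance.* Any two sites are joined by a path whose Euclidean length is at most $B$ times their distance. Every edge with an endpoint in $[1/4,3/4]^2$ has length at most $BJ^{-1/2}$.

**(B3)** *Nuisance law.* The prior $\Pi_\xi$ has density $e^{-U}$ on $\Xi$, where $U(\xi)+B'|\xi|^2$ is convex for a fixed $B'$. Also $\Pi_\xi(\|\theta\|_I\ge1/B)\to1$.

**(B4)** *Hyperpriors.* We have $B_f\ge10B$. For all large $s$, the CAR precision satisfies $\Pi(\tau\ge s)\le s^B\,\Pi(s/2\le\tau\le s)$.

**(B5)** *Growth and boundedness.* We have $J\to\infty$, $J^{1/B}\le I\le J^B$, and $\max_j|\beta_j^0|\le B$.

Assumption (B2) holds for the usual lattice graphs. Under (B1) it also holds for the Delaunay graph, after enlarging $B$. Delaunay paths have stretch at most 2.42 (Keil & Gutwin, 1992), and an empty circle through a site in the central square has radius at most the fill distance. Assumption (B3) allows truncated normal abilities and truncated log-normal discriminations, conditioned on the two linear constraints. Assumption (B4) allows a Gamma prior on $\tau$, or a half-normal, half-Cauchy, or uniform prior on $\tau^{-1/2}$.

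Positive constants $c$ and $C$ depend only on the fixed quantities above. All limits are uniform over $\beta^0$, the locations, and the graph.

### Dominance at every difficulty vector

**Theorem 4.1 (Dominance).** *Under (B1)–(B5), with probability tending to one,*

$$
r_{\rm GP}^2\ \le\ C\,\frac{\log J}{\log\{e+(I\,r_{\rm CAR}^2)^{-1}\}}\;r_{\rm CAR}^2\ +\ C\,\frac{\log^3n}{n}.
$$

The quantity $(I\,r_{\rm CAR}^2)^{-1}$ measures what CAR pooling gains over separate calibration. If this gain is at least $J^\epsilon$, the multiplier of $r_{\rm CAR}^2$ is at most $C/\epsilon$. In every case it is at most $C\log J$.

The theorem follows from two bounds. Define the roughness profile

$$
\Phi(m)=\min_{h\in\mathbb R^J}\big\{\|\beta^0-h\|_J^2+\mathcal E(h)/m\big\}
$$

and the two quantities

$$
\omega_{\rm CAR}=\min\Big\{J,\ \min_{1\le m\le J}\big[n\Phi(m)+m\log(eJ/m)\big]\Big\},
$$

$$
\omega_{\rm GP}=\min\Big\{J\log n,\ \min_{1\le m\le J}\big[n\Phi(m)+m\log n\big]\Big\}+\log^3n .
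$$

**Theorem 4.2 (CAR lower bound).** *Under (B1)–(B5), if $\omega_{\rm CAR}\ge2\log(eJ)$, then*

$$
\Pi_{\rm CAR}\big(n\|\beta-\beta^0\|_J^2\le c\,\omega_{\rm CAR}\mid Y\big)\to0\quad\text{in }P_0\text{-probability}.
$$

**Theorem 4.3 (GP upper bound).** *Under (B1)–(B5),*

$$
\Pi_{\rm GP}\big(n\|\beta-\beta^0\|_J^2\ge C\,\omega_{\rm GP}\mid Y\big)\to0\quad\text{in }P_0\text{-probability}.
$$

The two logarithms have different origins. A CAR prior with precision $n/m$ resolves about $m$ spatial modes. In the plane its Laplacian eigenvalues grow linearly, so the remaining modes add posterior variance of order $m\log(eJ/m)$, on the scale of $n\|\cdot\|_J^2$. The GP suppresses the remaining modes, but pays about $\log n$ in prior mass for each mode it resolves.

The two approximation errors agree because a vector with small graph energy is close to a low-degree cosine polynomial. Obtaining a constant in Theorem 4.1 also requires an upper bound with no further logarithmic loss. We obtain it from the determinant in the Gaussian marginal likelihood, in place of the usual entropy bound.

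### Saturation of the CAR prior

**Corollary 4.4 (Strict dominance).** *Assume (B1)–(B5), and let $\beta_j^0=f_0(s_j)$ for a fixed nonconstant continuous function $f_0$ with $\|f_0\|_\infty\le B$. With probability tending to one,*

$$
r_{\rm CAR}\ge c\min\{I^{-1/2},\,n^{-1/4}\}.
$$

*If $f_0$ is also Hölder smooth of order $\nu$, then with probability tending to one,*

$$
r_{\rm GP}\le C\,n^{-\nu/(2\nu+2)}\log n .
$$

*Here the constants also depend on $f_0$.*

The gap is polynomial whenever $\nu>1$ and $I\le J^{\nu-\epsilon}$ for some $\epsilon>0$. For example, take $I=J$ and a linear east-west gradient. The CAR error is at least $cJ^{-1/2}$, while the GP error is at most $J^{-1+\epsilon}$ for every $\epsilon>0$.

## 5 Discussion

On a graph that reflects planar distance, graph smoothness implies Euclidean approximability, and the hierarchical GP exploits it. The CAR prior has only its precision to adjust. Fitting a large-scale trend forces that precision down, which also releases every fine-scale mode.

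### 5.1 Implications for Psychometric Practice

Within our assumptions, a suspected jump or irregular patch is not a reason to expect a substantially better rate from the CAR prior. Its sparse precision matrix remains a computational advantage. A graph may also encode information absent from the coordinates, such as a long barrier between nearby sites. Such a graph violates (B2), and our results do not apply to it.

### 5.2 Limitations and Future Directions

The theorems concern posterior contraction. They do not compare the errors of posterior means, and they do not establish coverage, for which squared-exponential priors have known weaknesses (Hadji & Szabó, 2021). We have not shown that the logarithmic factor in Theorem 4.1 is necessary.

We assume two-dimensional coordinates and a correctly specified nuisance law, whereas Huang and Ghosh (2025) treat fixed nuisance values. Both priors are placed on the intercept scale, only the GP is truncated, and neither has a nugget. The results therefore agree with the simulations in Section 1.1 but do not describe those exact fits.

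## Appendix A. Proofs

### Notation

Throughout, $J$ is sufficiently large. By (B5), $\log I\asymp\log J\asymp\log n$. Put $z=\sqrt I(\beta-\beta^0)$, so that $|z|^2=n\|\beta-\beta^0\|_J^2$.

Let $\mathcal L(\xi,\beta)$ be the log-likelihood ratio against $(\xi^0,\beta^0)$, and define

$$
Z(\beta)=\int e^{\mathcal L(\xi,\beta)}\,d\Pi_\xi,\qquad \Lambda(z)=\log\frac{Z(\beta)}{Z(\beta^0)},\qquad g=\nabla\Lambda(0).
$$

Each posterior is proportional to $e^{\Lambda}$ times its prior. For a positive semidefinite matrix $\Sigma$, write

$$
\operatorname{df}(\Sigma)=\operatorname{tr}\{\Sigma(\mathrm{Id}+\Sigma)^{-1}\},\qquad \operatorname{ld}(\Sigma)=\log\det(\mathrm{Id}+\Sigma).
$$

Note that $\operatorname{df}(\Sigma)\le\min\{J,\operatorname{ld}(\Sigma)\}$.

### Geometry of the integrated likelihood

**Lemma A.1 (Integrated likelihood).**

(i) *For every $z$, $\mathbb E_0e^{\Lambda(z)}=1$. For every data set, $\Lambda(z)+|z|^2/8$ is convex.*

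(ii) *We have $|g|\le\sqrt n$ and $\mathbb E_0e^{g^\top z}\le e^{|z|^2/8}$.*

(iii) *Let $\Pi$ be a nonrandom finite measure and $\mathcal B\subset\{|z|^2\le w\}$ a nonrandom set. Then $\int_{\mathcal B}e^\Lambda d\Pi\ge e^{-2w}\Pi(\mathcal B)$ with probability at least $1-e^{-2w}$.*

(iv) *There is $c_0\in(0,1)$ such that, with probability tending to one,*

$$
e^{\Lambda(z)}\le2\exp(g^\top z-c_0|z|^2)+e^{-c_0n}\qquad\text{whenever }\max_j|\beta_j|\le B_f .
$$

*Proof.* The quantity $e^\Lambda$ is a ratio of marginal probabilities of $Y$, so its mean is one. Bernoulli variances are at most $1/4$, so $\mathcal L+|z|^2/8$ is convex in $z$ for each $\xi$. Log-convexity is preserved by integration. This proves (i).

Each coordinate of $\nabla_z\mathcal L$ is at most $\sqrt I$ in absolute value. Convexity gives $\Lambda(z)\ge g^\top z-|z|^2/8$. These facts prove (ii).

For (iii), let $\bar z$ be the $\Pi$-average of $z$ over $\mathcal B$. Jensen's inequality bounds the integral below by $\Pi(\mathcal B)\exp(g^\top\bar z-w/8)$. By (ii), $P_0(g^\top\bar z<-w)\le e^{-2w}$.

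For (iv), consider directions $u=(u^\theta,u^\alpha,u^\beta)$ with $\sum_i u_i^\theta=\sum_j u_j^\alpha=0$. Put $N(u)^2=\|u^\theta\|_I^2+\|u^\alpha\|_J^2+\|u^\beta\|_J^2$. If $(\theta,\alpha)\in\Xi$ and $\|\theta\|_I\ge1/(2B)$, then

$$
\big\|u^\theta\alpha^\top+\theta(u^\alpha)^\top-\mathbf 1(u^\beta)^\top\big\|_F^2\asymp nN(u)^2. \tag{A.1}
$$

To see this, let $M$ be the sum of the first two terms. Its columns are orthogonal to $\mathbf 1$. Also $M\mathbf 1=Ju^\theta$, so $\|M\|_F\ge\sqrt J|u^\theta|$. It follows that $|\theta||u^\alpha|\le(1+B)\|M\|_F$. This gives the lower bound in (A.1), and the upper bound is immediate.

Let $p^0$ be the matrix of true success probabilities. With probability tending to one, $\|\theta^0\|_I\ge1/B$ and $\|Y-p^0\|_{\rm op}\le C\sqrt{I+J}$ (Vershynin, 2018, Theorem 4.4.5). We work on this event.

Let $\Delta$ be the difference between $(\xi,\beta)$ and the truth. The matrix $\eta-\eta^0$ has the form in (A.1), with base point $(\theta^0,\alpha)$ and direction $\Delta$. It has rank at most three, so its inner product with $Y-p^0$ is uniformly $o(n)$. On bounded logits, Bernoulli Kullback–Leibler divergence is comparable to squared distance. Hence

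$$
-CnN(\Delta)^2-o(n)\le\mathcal L\le-cnN(\Delta)^2+o(n). \tag{A.2}
$$

For a fixed $\delta'>0$, partition $\Xi$ into $e^{O(I+J)}$ cells of $N$-diameter at most $\delta'$. With probability tending to one, the cell containing $\xi^0$ has prior mass $e^{-O(I+J)}=e^{-o(n)}$. Thus

$$
Z(\beta^0)\ge\exp\{-C\delta'^2n-o(n)\}.
$$

Let $\mathcal U$ be the convex set on which $\xi\in\Xi$, $\max_j|\beta_j|\le B_f$, and both $\xi$ and $\beta$ are within $N$-distance $\delta$ of their true values. For fixed $\delta$, choose $\delta'$ sufficiently small. Then (A.2) gives $e^{\mathcal L}/Z(\beta^0)\le e^{-c'n}$ at all admissible parameters outside $\mathcal U$.

On $\mathcal U$, the second derivative of $\mathcal L$ in direction $u$ is

$$
-\sum_{i,j}p_{ij}(1-p_{ij})(\alpha_ju_i^\theta+\theta_iu_j^\alpha-u_j^\beta)^2+2(u^\theta)^\top(Y-p)u^\alpha .
$$

Here $\|Y-p\|_{\rm op}\le\{C\delta+o(1)\}\sqrt n$. For small $\delta$, (A.1) bounds the display above by $-cnN(u)^2$. The nonconvexity of $U$ allowed in (B3) contributes only $o(n)N(u)^2$. Therefore $\mathcal L-U+c_0|z|^2$ is concave on $\mathcal U$ for small $c_0$.

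Let $Z_{\rm loc}(\beta)$ be the integral defining $Z(\beta)$, restricted to $\mathcal U$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Consequently,

$$
Z_{\rm loc}(\beta)\le Z(\beta^0)\exp(g_{\rm loc}^\top z-c_0|z|^2),
$$

where $g_{\rm loc}$ is the gradient of $\log Z_{\rm loc}$ at $z=0$. The vectors $g$ and $g_{\rm loc}$ average $\nabla_z\mathcal L$ under two laws within total variation $e^{-c'n}$. Hence $|(g-g_{\rm loc})^\top z|\le Cne^{-c'n}\le\log2$. Adding the contribution from outside $\mathcal U$ and taking $c_0\le c'$ proves (iv). ∎

**Lemma A.2 (Gaussian ball probabilities).**

(i) *If $u\sim N(0,\Sigma)$ with $\Sigma$ positive definite, then for every $F$,*

$$
\mathbb P\{|u-F|^2\le2\operatorname{df}(\Sigma)\}\ge\tfrac12\exp\{-\tfrac12F^\top\Sigma^{-1}F-\tfrac12\operatorname{ld}(\Sigma)\}.
$$

(ii) *Suppose $z$ has density proportional to $e^V$ relative to a centered Gaussian measure $\gamma$, where $V$ is convex. Then $\mathbb P(|z|\le r)\le\gamma(|z|\le r)$ for every $r$.*

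*Proof.* The density of $N(0,\Sigma)$ relative to $N(0,\Sigma(\mathrm{Id}+\Sigma)^{-1})$ is at least $e^{-\operatorname{ld}(\Sigma)/2}$. By Markov's inequality, the latter law gives mass at least $1/2$ to $\{|u|^2\le2\operatorname{df}(\Sigma)\}$. Translating a symmetric set by $F$ reduces its Gaussian mass by at most the factor $e^{-F^\top\Sigma^{-1}F/2}$. This proves (i).

For (ii), the function $\psi(z)=e^{V(z)}+e^{V(-z)}$ is even and convex. Symmetric convex sets are nonnegatively correlated under $\gamma$ (Royen, 2014). Thus

$$
\gamma(|z|\le r,\ \psi>t)\le\gamma(|z|\le r)\,\gamma(\psi>t).
$$

Integrate over $t>0$ and use the symmetry of $\gamma$ and of the ball. ∎

### From the graph to the plane

For $k\in\{0,1,\dots\}^2$, let $\varphi_k(s)$ be $\cos(\pi k_1s_1)\cos(\pi k_2s_2)$, normalized in $L^2([0,1]^2)$. The degree of a cosine polynomial is its largest index $k_d$. We identify a function with its vector of values at the sites when needed.

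**Lemma A.3 (Cosine approximation and sampling).** *For every $h\in\mathbb R^J$ and integer $1\le R\le\sqrt J$, there is a cosine polynomial $T=\sum t_k\varphi_k$ of degree below $2R$ such that*

$$
\|T\|_\infty\le9\max_j|h_j|,\qquad \sum_k|k|^2t_k^2\le C\mathcal E(h),\qquad \|T-h\|_J^2\le C\mathcal E(h)/R^2 .
$$

*Moreover, every cosine polynomial of degree at most $c\sqrt J$ satisfies $\|T\|_J\ge c\|T\|_{L^2}$.*

*Proof.* Divide the square into cells of side $\delta=1/\lfloor\sqrt J/(3B)\rfloor$. By (B1), each cell contains between one and $C$ sites. Let $V_j$ be the cell containing $s_j$.

By (B1) and (B2), two sites in the same or touching cells are joined by a path with at most $C$ edges. Each edge serves at most $C$ such pairs. The sum of $(h_j-h_{j'})^2$ over these pairs is therefore at most $C\mathcal E(h)$.

Assign to each cell center the value of $h$ at one site in that cell. Reflect evenly across the sides of the square and interpolate bilinearly. The resulting function satisfies $\|\tilde h\|_\infty\le\max_j|h_j|$ and

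$$
\int|\nabla\tilde h|^2+\sum_j\sup_{V_j}|\tilde h-h_j|^2\le C\mathcal E(h).
$$

Let $T$ be the tensor-product de la Vallée Poussin mean of the cosine series of $\tilde h$. This operator has sup-norm at most $9$. Its multipliers lie in $[0,1]$, equal one for $\max k_d\le R$, and vanish for $\max k_d\ge2R$. The first two bounds follow, together with $\|T-\tilde h\|_{L^2}^2\le C\mathcal E(h)/R^2$.

For any cosine polynomial of degree at most $2\sqrt J$, Sobolev embedding on each cell and Parseval's identity give

$$
\sum_V(\operatorname{osc}_VT)^2\le C\int\big(|\nabla T|^2+\delta^2|\nabla^2T|^2\big)\le C\int|\nabla T|^2. \tag{A.3}
$$

Now

$$
|T(s_j)-h_j|\le\operatorname{osc}_{V_j}T+\delta^{-1}\|T-\tilde h\|_{L^2(V_j)}+\sup_{V_j}|\tilde h-h_j|.
$$

Squaring and averaging proves the third bound. Finally, (A.3) yields

$$
\|T\|_{L^2}^2\le C\|T\|_J^2+C\delta^2(\deg T)^2\|T\|_{L^2}^2 .
$$

The last term can be absorbed when $\deg T\le c\sqrt J$. ∎

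**Lemma A.4 (Laplacian eigenvalues).** *Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_J$ be the eigenvalues of $L$. Then $J\lambda_k\ge ck$ for $2\le k\le J$, and $J\lambda_k\le Ck$ for $k\le cJ$.*

*Proof.* Taking $R=1$ in Lemma A.3 shows that $h$ is within $C\mathcal E(h)^{1/2}$ of a constant in $\|\cdot\|_J$. Hence $J\lambda_2\ge c$. For general $R$, the approximants lie in a space of dimension at most $4R^2$. The min–max principle gives $J\lambda_{4R^2+1}\ge cR^2$ whenever $4R^2<J$. Monotonicity completes the lower bound.

For the upper bound, place $k$ tent functions of height one and width comparable to $k^{-1/2}$ in $[1/4,3/4]^2$, separated by comparable gaps. If $k\le cJ$, no edge joins two supports. By (B1) and (B2), each tent has $|h|^2\ge cJ/k$ and $\mathcal E(h)\le C$. Apply the min–max principle to their span. ∎

### Lower bound for the CAR posterior

*Proof of Theorem 4.2.* Write $\omega=\omega_{\rm CAR}$ and $\kappa=n/\tau$. The function $m\log(eJ/m)$ increases on $[1,J]$. Choose $m\in[1,J]$ at which it equals $\omega/2$, and put $q=n\Phi(m)$. By the definition of $\omega$,

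$$
q\ge\omega/2\ge c\log n .
$$

We split the posterior at $\kappa=\delta m$, for a small constant $\delta\in(0,1)$.

*Step 1: the denominator.* Suppose $m\le\kappa\le2m$. The prior covariance $\Sigma$ of $\sqrt I\beta$ has eigenvalue $n$ in the constant direction, and eigenvalues $\kappa/(J\lambda_k)$ for $k\ge2$. Lemma A.4 gives

$$
\operatorname{ld}(\Sigma)\le\log(1+n)+\sum_{k\le J}\log(1+Cm/k)\le Cq .
$$

Let $h$ attain $\Phi(m)$. It has the same mean as $\beta^0$. The vector $F=\sqrt Ih$ satisfies $F^\top\Sigma^{-1}F\le q+B^2$ and $|F-\sqrt I\beta^0|^2\le q$. By Lemma A.2(i), the conditional prior mass of $\{|z|^2\le Cq\}$ is at least $e^{-Cq}$. Lemma A.1(iii) then shows that, with probability tending to one,

$$
\int e^\Lambda d\Pi_{\rm CAR}\ge e^{-C_1q}\,\Pi(m\le\kappa\le2m).
$$

The constant $C_1$ does not depend on $\delta$.

*Step 2: large precision.* If $|z|^2\le q/2$, the definition of $\Phi$ implies $n\mathcal E(\beta)/m\ge q/2$. For $\kappa\le\delta m$, every point of this ball therefore has $\tau\mathcal E(\beta)\ge q/(2\delta)$. The ball is convex, so it lies in a half-space of conditional prior mass at most $e^{-q/(4\delta)}$.

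By Lemma A.1(i) and (B4),

$$
\mathbb E_0\int_{\{|z|^2\le q/2,\ \kappa\le\delta m\}}e^\Lambda d\Pi_{\rm CAR}\le n^Be^{-q/(4\delta)}\,\Pi(m\le\kappa\le2m).
$$

If the last probability is zero, this region has no prior mass. Otherwise, fix $\delta$ sufficiently small. Step 1 and Markov's inequality show that the posterior mass of the region tends to zero.

*Step 3: small precision.* Fix $\kappa>\delta m$ and any data set. By Lemma A.1(i), the conditional posterior of $z$ has a log-convex density relative to $\gamma=N(0,(\Sigma^{-1}+\mathrm{Id}/4)^{-1})$. The prior mean contributes only a linear term to that log density.

Under $\gamma$, Lemma A.4 gives, with independent $\chi^2_1$ variables $X_k$,

$$
|z|^2\ge\sum_{k\ge2}\frac{X_k}{J\lambda_k/\kappa+1/4}\ge c\delta\sum_{2\le k\le cJ}\frac{X_k}{1+k/m}.
$$

The last sum has mean at least $cm\log(eJ/m)=c\omega/2$. Its variance is at most twice its mean. Chebyshev's inequality and Lemma A.2(ii) give

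$$
\Pi_{\rm CAR}(|z|^2\le c'\delta\omega\mid\kappa,Y)\le C/\omega .
$$

Integrate over $\kappa>\delta m$ and combine with Step 2, noting that $q/2\ge\omega/4$. ∎

### Spectrum of the squared-exponential kernel

Put $a_0=3\sqrt{\log n}$. Suppose that $A_1,A_2\ge a_0$, and periodize the kernel with period $4$. The resulting matrix $K^\circ$ satisfies $\|K^\circ-K_A\|_{\rm op}\le n^{-38}$, because every additional term involves a coordinate difference of at least $3$. Poisson summation gives

$$
K^\circ_{jj'}=\frac{\pi}{8A_1A_2}\sum_{k\in\mathbb Z^2}\exp\Big(-\frac{\pi^2}{8}\sum_d\frac{k_d^2}{A_d^2}\Big)e^{\mathrm i\pi k\cdot(s_j-s_{j'})/2}. \tag{A.4}
$$

Expand in sines and cosines, and retain the cosine products with even indices. The discarded terms are positive semidefinite, so

$$
K_A+n^{-38}\mathrm{Id}\ \succeq\ \frac{c}{A_1A_2}\sum_{k\ge0}\exp\Big(-5\sum_d\frac{k_d^2}{A_d^2}\Big)\varphi_k\varphi_k^\top. \tag{A.5}
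$$

For arbitrary positive $A_d\le A_d'$, comparison of Gaussian spectral densities also gives

$$
K_A\preceq\frac{A_1'A_2'}{A_1A_2}K_{A'}. \tag{A.6}
$$

**Lemma A.5 (Effective dimension and determinant).** *Let $\Sigma=sK_A$, $\rho=sJ/(A_1A_2)$, and $\ell=\log(e+\rho)$.*

(i) *If $A_1,A_2\ge a_0$ and $s\le n^{15}$, then $\operatorname{df}(\Sigma)\le CA_1A_2\ell$ and $\operatorname{ld}(\Sigma)\le CA_1A_2\ell^2$.*

(ii) *If also $\rho\ge1$, then $\operatorname{ld}(\Sigma)\ge c\ell\prod_d\min(A_d\sqrt\ell,\sqrt J)$.*

(iii) *For all $A$ and $s\le n^2$, $\operatorname{df}(\Sigma)\le C(A_1+a_0)(A_2+a_0)\log n$.*

*Proof.* Both $\operatorname{df}$ and $\operatorname{ld}$ are $J$-Lipschitz in operator norm, so the periodization error is negligible. Both are subadditive on positive semidefinite matrices by Rotfel'd's inequality (Bhatia, 1997, Theorem IV.2.14).

By (A.4), $sK^\circ$ is a sum of rank-one matrices with eigenvalues

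$$
x_k=\frac{\pi\rho}{8}\exp\Big(-\frac{\pi^2}{8}\sum_d k_d^2/A_d^2\Big).
$$

Summing $\min(1,x_k)$ and $\log(1+x_k)$ proves (i).

For (ii), retain in (A.5) the indices with $k_d\le\min(A_d\sqrt\ell/5,\,c\sqrt J)$. Their exponential weights are at least $e^{-2\ell/5}$. By Lemma A.3, the Gram matrix of the corresponding vectors $\varphi_k$ is at least $cJ\,\mathrm{Id}$. Thus $\Sigma$ has at least $c\prod_d\min(A_d\sqrt\ell,\sqrt J)$ eigenvalues exceeding $c\sqrt\rho$.

For (iii), first raise any $A_d<n^{-5}$ to $n^{-5}$. This changes $\operatorname{df}$ by less than one. Then apply (A.6) with $A_d'=\max(A_d,a_0)$, which multiplies $s$ by at most $n^{11}$, and use (i). ∎

### Upper bound for the GP posterior

Let $\Pi^*$ be the hierarchical GP law before truncation. The normalizing constant of the truncation cancels from the posterior.

**Proposition A.6 (Contraction at the prior-mass rate).** *Suppose that $\log^3n\le w\le n/\log n$ and*

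$$
\Pi^*\big(|z|^2\le w,\ \max_j|\beta_j|\le B_f\big)\ge e^{-w}.
$$

*Then $\Pi_{\rm GP}(|z|^2>Cw\mid Y)\to0$ in $P_0$-probability.*

*Proof.* By Lemma A.1(iii), the posterior denominator is at least $e^{-3w}$ with probability tending to one. For a sufficiently large constant $H$, the complement of

$$
\mathcal H=\{A_1^2,A_2^2,\sigma_f^2\le Hw\}
$$

has prior mass at most $e^{-4w}$. Lemma A.1(i) and Markov's inequality show that its posterior mass tends to zero.

For hyperparameters in $\mathcal H$, the untruncated prior of $z$ is $N(\mu,\Sigma)$, with $\mu=-\sqrt I\beta^0$ and $\Sigma=I\sigma_f^2K_A$. Set

$$
Q=\Sigma(\mathrm{Id}+c_0\Sigma)^{-1},\qquad b=(\mathrm{Id}+c_0\Sigma)^{-1}\mu .
$$

Completing the square gives

$$
\log\int e^{g^\top z-c_0|z|^2/2}\,dN(\mu,\Sigma)=\tfrac12g^\top Qg+g^\top b-\tfrac{c_0}{2}\mu^\top b-\tfrac12\operatorname{ld}(c_0\Sigma). \tag{A.7}
$$

Here $\mu^\top b\ge|b|^2$ and $\operatorname{ld}(c_0\Sigma)\ge c_0\operatorname{ld}(\Sigma)$. Lemma A.1(ii) and the quadratic-form bound of Hsu et al. (2012) give

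$$
g^\top Qg\le\operatorname{tr}Q+x\|Q\|_{\rm op},\qquad g^\top b\le|b|\sqrt{x/2},
$$

each with probability at least $1-e^{-x}$.

All these quantities are $n^C$-Lipschitz in $(A,\sigma_f)$ on $\mathcal H$, since $|g|\le\sqrt n$ and $|\mu|\le B\sqrt n$. Apply a union bound over a grid of polynomial size, with $x=C\log n$. With probability tending to one, (A.7) is then uniformly at most

$$
C_2\operatorname{df}(\Sigma)-c_2\operatorname{ld}(\Sigma)+C\log n. \tag{A.8}
$$

We claim that (A.8) is at most $Cw$ on $\mathcal H$. If $w\ge J$, use $\operatorname{df}\le J$. If $\min_d A_d<a_0$, use Lemma A.5(iii) and $w\ge\log^3n$.

In the remaining case, $a_0\le A_d\le\sqrt{HJ}$. If $\ell$ is below a fixed threshold $\ell_0$, Lemma A.5(i) gives $\operatorname{df}\le CH\ell_0w$. If $\ell>\ell_0$, then

$$
\prod_d\min(A_d\sqrt\ell,\sqrt J)\ \ge\ \min\Big\{A_1A_2\ell,\ A_1A_2\sqrt{\ell/H},\ J\Big\}\ \ge\ \frac{c\operatorname{df}(\Sigma)}{\sqrt{H\ell}} .
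$$

Lemma A.5(ii) gives $\operatorname{ld}\ge c\sqrt{\ell/H}\operatorname{df}$. For large $\ell_0$, the first two terms of (A.8) therefore have a nonpositive sum. This proves the claim.

By Lemma A.1(iv), the posterior numerator over $\mathcal H\cap\{|z|^2>Mw\}$ is at most

$$
2\exp(-c_0Mw/2+Cw)+e^{-c_0n}.
$$

This is $o(e^{-3w})$ for large $M$. ∎

*Proof of Theorem 4.3.* We verify the condition of Proposition A.6 at a constant multiple of $w=\omega_{\rm GP}$.

First suppose that $w=n\Phi(m)+m\log n+\log^3n$ for some $m\in[1,J]$. Let $h$ attain $\Phi(m)$. Clipping to $[-B,B]$ cannot increase either term in $\Phi$, so $\max_j|h_j|\le B$. Lemma A.3 with $R=\lfloor\sqrt m\rfloor$ gives a polynomial $T$, with frequencies $|k|^2\le8m$, such that

$$
\|T\|_\infty\le9B,\qquad n\|T-\beta^0\|_J^2\le Cw,\qquad\sum_k|k|^2t_k^2\le Cmw/n .
$$

Set $a^2=C_3m/\log n+a_0^2$, with $C_3$ so large that $e^{40m/a^2}\le I$. The event

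$$
A_1,A_2\in[a,2a],\qquad\sigma_f\in[1,2] \tag{A.9}
$$

has prior mass at least $e^{-Ca^2}$. On this event, (A.5) and $e^x\le1+xe^x$ give

$$
T^\top(K_A+n^{-38}\mathrm{Id})^{-1}T\le Ca^2\sum_kt_k^2e^{5|k|^2/a^2}\le Ca^2+CImw/n\le Cw .
$$

For $F=K_A(K_A+n^{-38}\mathrm{Id})^{-1}T$, the left side equals $F^\top K_A^{-1}F+n^{38}|F-T|^2$. Hence $F^\top K_A^{-1}F\le Cw$ and $|F-T|\le1/n$.

Apply Lemma A.2(i) to $n^2\beta$. By Lemma A.5(i), its covariance has $\operatorname{ld}\le Ca^2\log^2n\le Cw$. Therefore

$$
\Pi^*(|\beta-F|\le1/n\mid A,\sigma_f)\ge e^{-Cw}. \tag{A.10}
$$

On the event in (A.10), $\max_j|\beta_j|\le10B$ and $|z|^2\le Cw$. Integrating over (A.9) gives the required prior mass.

Now suppose that $w=J\log n+\log^3n$. Take $a=C_4\sqrt J$ in (A.9). For large $C_4$, (B1) and diagonal dominance give $K_A\succeq\mathrm{Id}/2$. The choice $F=\beta^0$ has $F^\top K_A^{-1}F\le2B^2J$, and the log determinant is at most $CJ\log n$. Thus (A.10) holds again. ∎

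### Comparison of the two rates

*Proof of Theorem 4.1.* Write $\omega=\omega_{\rm CAR}$. If $\omega<J$, its minimizing index satisfies $m\le\omega$. Consequently,

$$
\omega_{\rm GP}\le\frac{\omega\log n}{\log(eJ/\omega)}+\log^3n .
$$

The same inequality holds by definition when $\omega=J$.

If $\omega<2\log(eJ)$, the right side is $O(\log^3n)$, and Theorem 4.3 suffices. Otherwise, Theorem 4.2 gives $\omega\le Cn\,r_{\rm CAR}^2$ with probability tending to one.

The function $\psi(x)=x/\log(e+J/x)$ is increasing. For each fixed $C$ it satisfies $\psi(Cx)\le C'\psi(x)$. Also $\omega/\log(eJ/\omega)\le2\psi(\omega)$. Theorem 4.3 now gives

$$
n\,r_{\rm GP}^2\le C\,\psi(n\,r_{\rm CAR}^2)\log J+C\log^3n,
$$

which is the assertion. ∎

*Proof of Corollary 4.4.* Let $v$ be the empirical standard deviation of $\beta^0$. Continuity, nonconstancy, and (B1) bound $v$ away from zero. Lemma A.4 gives $v\le\|\beta^0-h\|_J+C\mathcal E(h)^{1/2}$ for every $h$. Hence $\Phi(m)\ge cv^2/m$ for $m\ge1$, and

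$$
\omega_{\rm CAR}\ge c\min(J,\sqrt n).
$$

Theorem 4.2 proves the first claim.

For the second, take $a=n^{1/(2\nu+2)}$. Lemma 4.3 of van der Vaart and van Zanten (2009) supplies a function within $Ca^{-\nu}$ of $f_0$ in sup-norm whose squared reproducing-kernel norm, at inverse length scale $a$, is at most $Ca^2$. By (A.6), its vector of values $F$ satisfies $F^\top K_A^{-1}F\le Ca^2$ throughout (A.9).

The argument leading to (A.10) applies with $w=a^2\log^2n$, since $n\|F-\beta^0\|_J^2\le Cna^{-2\nu}=Ca^2$. Proposition A.6 gives $r_{\rm GP}\le Ca\,n^{-1/2}\log n$, as required. ∎
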